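# The Complexity of Proximal Trust-Region Subproblems with Few Directions of Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** In [R. J. Baraldi and D. P. Kouri, *Efficient proximal subproblem solvers for a nonsmooth trust-region method*], classical trust-region solvers are extended to models with a nonsmooth convex term. In this paper, we determine how the cost of such subproblems depends on the number $k$ of directions of negative curvature. We minimize an $L$-smooth function plus a convex function over a ball of radius $\Delta$ in a Hilbert space, assuming that the nonconvexity is confined to a known subspace of fixed dimension $k$. We seek a point that is $\eta$-optimal among all feasible points whose components in this subspace lie within $\sqrt{\nu\eta/L}$ of its own. With $K=L\Delta^2/\eta$, we compute one using $\widetilde O(K^{p_k})$ function, gradient and proximity operator evaluations, where $p_k=1/2$ for $k\le2$, $p_3=3/4$, and $p_k=3k/(2k+4)$ for $k\ge4$. If the constant $\nu$ is large enough, no deterministic algorithm attains a smaller exponent. This remains true for quadratic models, provided the proximal step lengths are $O(1/L)$. We also compute points with relative first-order residual $\varepsilon$ in $\widetilde O(\varepsilon^{-1/2})$ evaluations for $k\le1$ and $\widetilde O(\varepsilon^{-2k/(k+2)})$ for $k\ge2$.

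**Keywords** Nonsmooth Optimization · Trust Regions · Negative Curvature · Oracle Complexity · Lower Bounds

**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C26 · 90C60

## 1 Introduction

In [1,2], Baraldi and Kouri develop a trust-region method whose iterations approximately solve

$$\min_{x\in X}\ f(x)+\phi(x)\qquad\text{subject to}\qquad \|x\|\le\Delta, \tag{1}$$

where $X$ is a Hilbert space, $\phi$ is convex, and $f$ is a possibly indefinite quadratic model. One of the solvers in [2] performs poorly on a topology optimization example, and the authors suggest the many directions of negative curvature as a reason. We ask what each such direction costs.

The extreme cases are understood. Let $L$ be the Lipschitz modulus of $\nabla f$, let $\eta$ be a tolerance on the objective, and set $K=L\Delta^2/\eta$. For convex $f$, order $\sqrt K$ evaluations are sufficient [3] and necessary [16]. For quadratic $f$ and $\phi=0$, hidden convexity [15] lets a randomized Lanczos method retain nearly this rate regardless of negative curvature [7]. A general $\phi$ removes this structure. Global minimization is NP-hard with one negative eigenvalue [18], and computing highly accurate stationary points is CLS-hard with two [23]. With no restriction on the nonconvexity, the $\varepsilon^{-2}$ rate of the proximal gradient method for stationarity cannot be improved; see [8] and, for constrained problems with higher-order smoothness, [24].

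With $k$ directions of negative curvature, one can minimize out the convex variables and obtain a function on $\mathbb R^k$. Searching a grid, as in Vavasis [20], then costs $O(K^{(k+1)/2})$ evaluations, while local descent costs $O(K^{3/2})$. Better local search methods in fixed dimension combine grids with descent [21], or trap the descent path behind separating walls [6,11,14]. Recent bounds for that setting appear in [19,22]. These works charge one unit for an exact evaluation. In (1), an evaluation of the reduced function is itself a convex program whose cost depends on its accuracy. Moreover, an algorithm is not obliged to work through the reduced function at all.

We determine the deterministic complexity exponent for every $k$. Our target is an *$\eta$-local solution*, which is $\eta$-optimal globally in the convex variables and locally in the others (Definition 1). Theorem 1 computes one in $\widetilde O(K^{p_k})$ evaluations, independently of $\dim X$, where

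$$p_0=p_1=p_2=\frac12,\qquad p_3=\frac34,\qquad p_k=\frac{3k}{2k+4}\quad(k\ge4). \tag{2}$$

Theorem 3 shows that these exponents are optimal for deterministic algorithms when the neighborhood constant $\nu$ is large enough. In this sense, the convex rate survives exactly two directions of negative curvature. The lower bound holds for smooth $f$ with $\phi=0$, and for quadratic $f$ when the proximal step lengths are bounded, as they are in the iterative solvers of [2].

For the usual first-order residual, Theorem 2 improves the exponent $2$ for every fixed $k$. We do not prove that Theorem 2 is optimal when $k\ge2$.

Our solvers adapt the trapping ideas cited above to inexact convex solves. The main work is the lower bound. It requires one instance that hides a long descent path in $\mathbb R^k$ and that also charges the full convex price for information at every location and accuracy.

Section 2 fixes the assumptions and introduces the reduced function. Section 3 presents the solvers, and Section 4 proves the lower bound.

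## 2 Notation and Problem Assumptions

We write $\|\cdot\|$ for the norm of $X$, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of $\mathbb R^k$. Closed Euclidean balls are denoted $\mathbb B(c,r)$, and $\iota_{\mathcal C}$ is the indicator function of $\mathcal C$. We set $\psi=\phi+\iota_{\{\|x\|\le\Delta\}}$ and $F=f+\psi$.

**Assumption 1 (Problem Data)** *The data in (1) have the following properties.*

1. *$\phi$ is proper, closed and convex, and $0\in\operatorname{dom}\phi$.*
2. *$f$ is differentiable on $X$ with $L$-Lipschitz gradient.*
3. *A linear map $P:X\to\mathbb R^k$ with $PP^*=I$ is known for which $f+\frac L2|P\cdot|^2$ is convex.*

For quadratic $f$, the last condition holds if the range of $P^*$ contains the negative spectral subspace of the Hessian. Section 3.3 shows how to compute a substitute for this subspace.

**Definition 1** Fix $\nu\ge1$. A point $x\in\operatorname{dom}\psi$ is an *$\eta$-local solution* of (1) if

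$$F(x)\le F(y)+\eta\qquad\text{whenever}\qquad |P(y-x)|\le\delta:=\sqrt{\nu\eta/L}.$$

For $k=0$, this is ordinary $\eta$-optimality. In general, the admissible steps may be long, but the negative curvature along them has an effect of order at most $\nu\eta$.

An *oracle call* returns $f$, $\nabla f$ and $\phi$ at one point, or one value of

$$\operatorname{Prox}_{r\psi}(x)=\operatorname*{arg\,min}_y\{\psi(y)+\tfrac1{2r}\|y-x\|^2\}.$$

This proximity operator includes the trust-region constraint, as in [1, Alg. 5]. Unless noted otherwise, constants depend only on $k$ and $\nu$, and $\widetilde O$ hides powers of a logarithm.

Through Section 3.2, all proofs use the scaling $L=\Delta=1$. Let $Q_0=[-1,1]^k$ and define

$$E(v,x)=F(x)+\tfrac12|Px-v|^2,\qquad V(v)=\min_xE(v,x).$$

**Proposition 1 (Properties of $V$)**

a: *$V(Px)\le F(x)$ for all $x$, and $V-\frac12|\cdot|^2$ is concave.*

b: *Let $Z\subset\mathbb R^k$ be a box with side lengths $w_j\ge0$, let $\rho$ be a known $\ell$-Lipschitz function, and let $a\in(0,1]$. Set $\omega=\min\{\sqrt a,a/\ell\}$. Then $O(a^{-1/2}\prod_j(1+w_j/\omega))$ calls produce $v\in Z$ and $x$ with*
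$$E(v,x)+\rho(v)\le\min_Z(V+\rho)+a.$$

c: *Suppose $v\in Q_0$ and $E(v,x)\le V(v')+\eta$ for all $v'\in Q_0$ with $|v'-v|_\infty\le\delta$. Then $x$ is an $\eta$-local solution.*

*Proof* Part a holds because $E(Px,x)=F(x)$ and $V-\frac12|\cdot|^2$ is a minimum of affine functions.

For part b, subdivide $Z$ into boxes of diameter at most $\omega/4$. Round a minimizer of $V+\rho$ randomly and without bias to a corner of its box. By part a, this increases $V+\rho$ by at most $a/2$ in expectation. At each grid point, minimizing $E(v,\cdot)$ is a convex problem on the unit ball with a $2$-smooth differentiable part. FISTA solves it to accuracy $a/2$ in $O(a^{-1/2})$ calls [3, Th. 4.4]. We return the best pair.

For part c, let $|P(y-x)|\le\delta$ and let $v'$ be the projection of $v+P(y-x)$ onto $Q_0$. Since $P(\operatorname{dom}\psi)\subset Q_0$, projection does not increase $V$. Hence $V(v')\le F(y)+\frac12|Px-v|^2$, and the claim follows. □

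We refer to the computation in part b as a *scan of $Z$ with accuracy $a$*.

## 3 Trust-Region Subproblem Solvers

Both solvers shrink a box in $\mathbb R^k$ whose walls are known to lie above the current value. A new wall is scanned only coarsely, and the resulting error is then compensated.

### 3.1 Local Solutions

For small $k$, we compensate with a small penalty centered at the current point, in the spirit of [5]. For large $k$, it is cheaper to descend until the error has been absorbed. The use of two parallel walls follows [6,11].

**Algorithm 1** Trapping Subproblem Solver

**Require:** $x\in\operatorname{dom}\psi$, $T=k\lceil\log_{3/2}(2+2/\delta)\rceil+1$ and $\lambda=\eta/(2T\delta)$

1. Set $Q\leftarrow Q_0$, $\rho\leftarrow0$ and $v\leftarrow Px$.
2. **While** the longest side $[c,c+w]$ of $Q$, in coordinate $j$, has $w>3\delta$:
   - (i) Set $a\leftarrow\lambda w/6$ if $k\le4$, and $a\leftarrow\eta^{3/(k+2)}$ otherwise.
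   - (ii) Scan with accuracy $a$ the slabs $Z_-,Z_+\subset Q$ on which $v'_j-c$ lies in $[w/3-\delta,w/3]$ and $[2w/3,2w/3+\delta]$, respectively. Replace $(v,x)$ by the better result if this lowers $E(v,x)+\rho(v)$.
   - (iii) If $k\le4$, set $\rho\leftarrow\rho+\lambda|\cdot-v|_\infty$.
   - (iv) If $k\ge5$, repeat the following $\lceil2a/\eta\rceil$ times. Scan $\{v'\in Q_0:|v'-v|_\infty\le\delta\}$ with accuracy $\eta/2$. Replace $(v,x)$ if this lowers $E$ by at least $\eta/2$, and otherwise **return** $x$.
   - (v) If $v_j\ge c+w/2$, remove $\{v'_j<c+w/3\}$ from $Q$. Otherwise, remove $\{v'_j>c+2w/3\}$.
3. Scan $Q$ with accuracy $\eta/2$, replace $(v,x)$ if this lowers $E(v,x)+\rho(v)$, and **return** $x$.

**Theorem 1** *Let Assumption 1 hold and $K=L\Delta^2/\eta\ge2$. Algorithm 1 returns an $\eta$-local solution after $\widetilde O(K^{p_k})$ oracle calls, with $p_k$ given by (2). The value of $F$ at the output is at most its initial value.*

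*Proof* The quantity $e=E(v,x)+\rho(v)$ never increases and $\rho$ never decreases, which gives the last claim. Let $\mathcal C(Q)$ be the set of points of $Q_0\setminus Q$ within $|\cdot|_\infty$-distance $\delta$ of $Q$. We show that each pass preserves

$$v\in Q\qquad\text{and}\qquad V+\rho\ge e\ \text{ on }\mathcal C(Q). \tag{3}$$

After (ii), we have $V+\rho\ge e-a$ on both slabs. If $k\le4$, the slab next to the new face is at distance at least $w/6$ from $v$, so (iii) raises $\rho$ there by at least $a$.

If $k\ge5$, then $\rho=0$. Each replacement in (iv) moves $v$ by at most $\delta$ to a point where $V<e$, so $v$ remains in $Q$ by (3). Together, the replacements lower $e$ by at least $a$.

In both cases (3) follows, since the new set $\mathcal C(Q)$ lies in the union of the old one and the slab next to the new face.

A return in (iv) satisfies the hypothesis of Proposition 1c. After line 3, we have $e\le V+\rho+\eta/2$ on $Q\cup\mathcal C(Q)$. There are at most $T$ passes, so $\rho$ varies by at most $T\lambda\delta=\eta/2$ over distance $\delta$. Proposition 1c therefore applies again.

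It remains to count calls. A scan in (iv) or line 3 costs $O(\eta^{-1/2})$. Step (ii) costs $\widetilde O(w^{k-1}a^{-k/2})$. For $k\le4$, this equals $\widetilde O(w^{(k-2)/2}\eta^{-k/4})$. Since $3\delta<w\le2$, it is $\widetilde O(\eta^{-1/2})$ for $k\le2$ and $\widetilde O(\eta^{-k/4})$ for $k=3,4$. For $k\ge5$, a pass costs

$$\widetilde O(a^{-k/2}+a\eta^{-3/2})=\widetilde O(\eta^{-3k/(2k+4)}).$$

Finally, $T=O(\log K)$ and $\eta=1/K$. □

*Remark 1 (Cauchy Decrease)* If Algorithm 1 is started at the spectral Cauchy point of [2, Prop. 2], its output inherits the fraction of Cauchy decrease condition. The same holds for the next solver.

### 3.2 Stationary Points

If only a small residual is required, proximal gradient steps can replace the local scans.

**Theorem 2** *Let Assumption 1 hold and $\varepsilon\in(0,\frac12]$. From any $x_0\in\operatorname{dom}\psi$, a deterministic algorithm finds $x$ with $F(x)\le F(x_0)$ and*

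$$\operatorname{dist}(0,\nabla f(x)+\partial\psi(x))\le\varepsilon L\Delta.$$

*It uses $O(\varepsilon^{-1/2}\log^2\varepsilon^{-1})$ calls if $k\le1$, and $O(\varepsilon^{-2k/(k+2)}\log\varepsilon^{-1})$ calls if $k\ge2$.*

*Proof* The step $x^+=\operatorname{Prox}_\psi(x-\nabla f(x))$ has residual at most $2\|x^+-x\|$ and lowers $F$ by at least $\frac12\|x^+-x\|^2$. It therefore either finishes the computation or lowers $F$ by more than $\varepsilon^2/8$. Moreover, $F\le F(x)$ on $[x,x^+]$, because $x^+$ minimizes a convex majorant of $F$ that is exact at $x$.

We maintain a box $Q\ni Px$, initially $Q_0$, such that $V>F(x)$ on every face of $Q$ not contained in $\partial Q_0$. A segment in $Q_0$ that starts in $Q$ and on which $V\le F(x)$ then stays in $Q$.

Let $Z$ be the cross section bisecting the longest side of $Q$, and scan it with accuracy $a$ to obtain $(v,x')$. If $E(v,x')<F(x)$, replace $x$ by $x'$. This keeps $Px\in Q$, since $V\le E(v,x')$ on $[v,Px']$. Now $F(x)\le\min_ZV+a$. Take $\lceil8a/\varepsilon^2\rceil$ proximal gradient steps, which also keep $Px\in Q$. If none finishes, then $F(x)<\min_ZV$, and we retain the half of $Q$ containing $Px$.

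After $O(\log a^{-1})$ bisections, all sides are at most $\sqrt a$. We then repeat the procedure with $Z=Q$. Some step must finish, since otherwise $F(x)<\min_QV\le F(x)$.

Each round costs $O(a^{-k/2}+a/\varepsilon^2)$, and $a=\varepsilon^{4/(k+2)}$ gives the bound for $k\ge2$. For $k\le1$, add $\frac\varepsilon4\|x-x_0\|^2$ to $f$. This changes residuals by at most $\varepsilon$, which we absorb by rescaling $\varepsilon$. The convex problems become $\frac\varepsilon2$-strongly convex, so restarted FISTA solves them to accuracy $a=\varepsilon^2$ in $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ calls. Each scan has $O(1)$ grid points. □

### 3.3 Computing the Subspace

For quadratic models on $\mathbb R^n$, a filtered randomized range finder, cf. [10], supplies $P$.

**Proposition 2** *Let $B\in\mathbb R^{n\times n}$ be symmetric with $\|B\|\le L$ and at most $k\le n$ negative eigenvalues, and let $\mu,\zeta\in(0,\frac12]$. With $O(\mu^{-1/2}\log(n/(\mu\zeta)))$ applications of $B$, one obtains $P:\mathbb R^n\to\mathbb R^k$ with $PP^*=I$ such that $B+\mu LI+2LP^*P\succeq0$ with probability at least $1-\zeta$.*

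*Proof* Let $L=1$ and $p(s)=T_d(1-2s)$, where $T_d$ is the Chebyshev polynomial. Then $|p|\le1$ on $[0,1]$, and $p\ge\Gamma:=\frac12(1+\sqrt\mu)^d$ on $(-\infty,-\mu/2]$. Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$ and let the range of $P^*$ contain that of $p(B)\Omega$.

Let $Y$ hold orthonormal eigenvectors for the $k$ smallest eigenvalues, and let $\Pi$ be the spectral projector for $(-\infty,-\mu/2]$. A unit vector $u\in\operatorname{ran}\Pi$ equals $p(B)u'$ with $u'\in\operatorname{ran}\Pi$ and $\|u'\|\le1/\Gamma$. The projection of $u''=\Omega(Y^*\Omega)^{-1}Y^*u'$ onto $\operatorname{ran}Y$ is $u'$. Hence

$$\|p(B)u''-u\|\le\|\Omega\|\,\|(Y^*\Omega)^{-1}\|/\Gamma.$$

The numerator is polynomial in $n/\zeta$ with probability $1-\zeta$, so a degree of the stated order makes the right side at most $\sqrt\mu/2$. Then $\|\Pi x\|^2\le2|Px|^2+\frac\mu2\|x\|^2$ for all $x$. The result follows from $B\succeq-\frac\mu2I-\Pi$. □

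As a consequence, the exponent $7/4$ of smooth trust-region Newton-CG [9] extends to every convex $\phi$ when there is at most one negative eigenvalue.

**Corollary 1** *Let $\phi$ be proper, closed and convex on $\mathbb R^n$, and let $f+\phi$ be bounded below. Suppose $\nabla^2f$ is $M$-Lipschitz, is bounded by $L$, and has at most one negative eigenvalue at every point. With probability $1-\zeta$, a trust-region method finds $x$ with $\operatorname{dist}(0,\nabla f(x)+\partial\phi(x))\le\epsilon$ using $O(\epsilon^{-7/4}\log^2(n/(\epsilon\zeta)))$ gradients, Hessian applications and subproblem oracle calls as $\epsilon\to0$. The constant depends on $L$, $M$ and the initial objective gap.*

*Proof* Set $\Delta=\sqrt{\epsilon/(2M)}$. As in [9], regularize the Newton model, here by $\frac{M\Delta}4\|s\|^2$. By Proposition 2 with $\mu=M\Delta/(2L)$, the model satisfies Assumption 1 with $k=1$ and modulus $2L$. Theorem 2, started at zero, gives a step $s$ with model residual at most $\epsilon/2$ at cost $\widetilde O(\epsilon^{-1/4})$.

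If $\|s\|<\Delta$, the true residual at the new point is at most $\epsilon/2+M\Delta^2=\epsilon$. Otherwise, $f+\phi$ decreases by at least $M\Delta^3/4-M\Delta^3/6$. The second case occurs $O(\epsilon^{-3/2})$ times, and a union bound completes the proof. □

## 4 Lower Complexity Bounds

**Theorem 3** *For every $k$, there exists $\nu_k$ with the following property. Let $\nu\ge\nu_k$ and $\tau>0$, and let $X$ be infinite dimensional. For all sufficiently large $K$, every deterministic algorithm that returns an $\eta$-local solution under Assumption 1 makes at least $K^{p_k-\tau}$ oracle calls on some instance. This holds within each of the following classes.*

1. *$f$ is a known quadratic (an unknown convex quadratic if $k\le2$), and proximal step lengths satisfy $r\le\kappa/L$ for a fixed $\kappa$.*
2. *$\phi$ is known in advance, with $\phi=0$ if $k\ge3$, and step lengths are unrestricted.*

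*The threshold for $K$ depends on $k$, $\tau$ and $\kappa$.*

For $k\le2$, take $\phi=\iota_{\ker P}$. The claim is then the classical fact that deterministic minimization of convex quadratics over a ball to accuracy $\eta$ requires $\Omega(\sqrt K)$ gradient evaluations [16,17].

For the rest of this section, $k\ge3$, $\tau<1/2$, $\eta=1$, and $R$ is a large parameter with $K\asymp R^2$. We set

$$S=\frac R{\log^2R},\qquad D=\begin{cases}R,&k=3,\\ R^{2(k-1)/(k+2)},&k\ge4.\end{cases}$$

The adversary maintains a landscape on $\mathbb R^k$ with a single sink, which moves and deepens as queries arrive. The landscape is covered by cuts in the convex variables, so that exposing it near one point to accuracy $a$ takes about $R/\sqrt a$ queries. The sink must avoid every place that has been exposed more accurately than the depth it has gained since. We first construct a path that does this.

### 4.1 An Evading Path

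The multiscale strategy below is inspired by solutions of Conway's angel game in three dimensions [4,12].

**Lemma 1** *Fix $A\ge1$. For large $R$, there exist $N\asymp R^{2p_k-\tau}$ and a rule that builds a unit-speed polygonal path $\gamma$ in $\mathbb B(0,R)$ while receiving arbitrary points $t_1,\dots,t_N\in\mathbb R^k$ one at a time. The point $t_i$ arrives when the path has length $u_i$, with $u_1=0$, and the path is then extended to length $u_{i+1}\ge u_i$. The rule guarantees $u_{N+1}\le D$, $|\gamma(u_{N+1})-t_N|\ge\sqrt R$, and*

$$\#\{i:\ u_i\le u-\alpha,\ |t_i-\gamma(u)|\le A\sqrt\alpha\}<S/\sqrt\alpha \tag{4}$$

*for all $u\in[0,u_{N+1}]$ and $\alpha>0$.*

*Proof* Constants in this proof may depend on $A$ and $\tau$. Fix an integer $J>4k/\tau$ and set

$$b=\lfloor D^{1/J}/2\rfloor,\qquad q=\lfloor R^{2p_k-\tau}/D\rfloor,\qquad N=qb^J,\qquad d_l=(2b)^l,$$

$$\varrho_l=A\sqrt{d_{l+1}},\qquad m_l=\frac S{2\sqrt{d_{l+1}}},\qquad w_l=\frac{\min\{d_{l-1},R\}}{3J}.$$

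Here $q\asymp R^{1/2-\tau}$ if $k=3$, $q\asymp R^{1-\tau}$ if $k\ge4$, and $b\le R^{2/J}$. In particular, $q<m_0$. The maximum of $d^{(k+2)/2}/\min\{d,R\}^{k-1}$ over $d\in[1,D]$ is $\sqrt R$ if $k=3$, and $1$ otherwise. Therefore,

$$\chi:=\max_{1\le l\le J}\frac{qb^l}{m_l}\Big(\frac{2\varrho_l}{w_l}\Big)^{k-1}=O(b^{2k}R^{-\tau}\log^2R)\to0. \tag{5}$$

*Obstacles.* Call a point *$l$-crowded* for a list $Y$ if at least $m_l$ entries of $Y$ lie within $\varrho_l$ of it. Take a maximal disjoint family of balls of radius $\varrho_l$ centered at such points, and double their radii. This gives a family $\mathcal O_l(Y)$ of at most $\#Y/m_l$ balls that covers all $l$-crowded points.

For a family $\mathcal O$ of balls, define

$$\Phi_{\mathcal O}(x)=\sum_{\mathbb B(c,r)\in\mathcal O}(r/|x-c|)^{k-1}.$$

Let $y$ be uniform in $\mathbb B(x_0,w)$ and let $|x-x_0|\le2w$. There is $C=C(k)\ge1$ such that

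$$\Pr\big([x,y]\text{ meets a ball of }\mathcal O\big)\le C\Phi_{\mathcal O}(x),\qquad \mathbb E|y-c|^{1-k}\le C\max\{|x_0-c|,w\}^{1-k}. \tag{6}$$

The first bound follows by comparing with the uniform law on $\mathbb B(x,3w)$ and summing solid angles. The second follows by integrating in polar coordinates about $c$. Set $\theta_l=(4C)^{J-l}\chi$, so that $\theta_0\to0$.

*The strategy.* A *phase of level $l$* starts at a point $x_0$, inherits a family $\mathcal O$ with $\Phi_{\mathcal O}(x_0)\le\theta_l$, and receives a list $Y$ of $qb^l$ points. We construct it so that its path avoids $\mathcal O$, has length at most $d_l$, and ends at some $x\in\mathbb B(x_0,w_l)$ with $\Phi_{\mathcal O\cup\mathcal O_l(Y)}(x)\le\theta_0$.

A phase of level $0$ does not move. This suffices because $q<m_0$ makes $\mathcal O_0(Y)$ empty.

A phase of level $l\ge1$ has $b$ rounds. At the start of a round, let $Y$ list the points received so far in the phase, and let $\mathcal O'=\mathcal O\cup\mathcal O_l(Y)$. We maintain that the current point lies in $\mathbb B(x_0,w_l)$ and has $\Phi_{\mathcal O'}\le\theta_{l-1}$. Run a phase of level $l-1$ that inherits $\mathcal O'$. It receives a list $Y'$ and ends at some $x\in\mathbb B(x_0,2w_l)$. Then move straight to a point $y\in\mathbb B(x_0,w_l)$ such that

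$$[x,y]\text{ avoids }\mathcal O'\cup\mathcal O_{l-1}(Y')\qquad\text{and}\qquad\Phi_{\mathcal O\cup\mathcal O_l(Y\cup Y')}(y)\le\theta_{l-1}.$$

By (5), (6) and Markov's inequality, a uniform $y$ fails with probability at most

$$C\theta_0+C(\theta_l+\chi)/\theta_{l-1}\le\tfrac12+o(1).$$

A suitable $y$ therefore exists. Since $w_J/\sqrt R\to\infty$, the very last move can also satisfy $|y-t_N|\ge\sqrt R$. The phase has length at most $b(d_{l-1}+3w_l)\le d_l$.

The rule is one phase of level $J$, started at the origin with $\mathcal O=\emptyset$. Its path stays within distance $\sum_lw_l\le R$ of the origin.

*The count.* Suppose $\gamma(u)$ lies on the move that ends a round of level $l$. The points received earlier split into that round's list $Y'$, which we call class $l-1$, and the lists $Y$ of the current phases of levels $l'=l,\dots,J$, which we call classes $l'$. A point $t_i$ of class $l'$ has $u-u_i\le d_{l'+1}$, and $\gamma(u)$ is not $l'$-crowded for that class.

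Only classes with $d_{l'+1}\ge\alpha$ contribute to (4), and these have $\varrho_{l'}\ge A\sqrt\alpha$. The count is thus less than the sum of their $m_{l'}$, which is at most $S/\sqrt\alpha$. □

### 4.2 The Resisting Oracle

Write $x=(t,z)$ with $t=Px$ and $z\in\ker P$, and let $\mathcal D=\{|t|\le5R,\ \|z\|\le R\}$. We construct a function $G$ for which

$$\varphi=G+10|t|^2+\iota_{\mathcal D}$$

is convex. Fix $\bar r\ge1$. A *query* either specifies a point of $\mathcal D$ or asks for the minimizer of

$$\varphi(t,z)+\tfrac1{2r'}|t-t^\circ|^2+\tfrac1{2r}\|z-z^\circ\|^2,\qquad 0<r,r'\le\bar r. \tag{7}$$

The answer to query $i$ is the resulting point $x_i=(t_i,z_i)$ and the value $\varphi(x_i)$. We pass $t_i$ to the rule of Lemma 1, with a constant $A=A(k)$ chosen in Lemma 3.

**Envelopes.** For a continuous $h:\mathbb R^k\to\mathbb R$ that is bounded below, define

$$H(t)=\min\sum_m\theta_m\big(h(c_m)+\tfrac12|c_m-t|^2\big),$$

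$$U(t)=\min_{t'}\{H(t')+|t-t'|^2\},\qquad W(v)=\min_c\{h(c)+\tfrac12|c-v|^2\}.$$

The first minimum is over convex combinations $t=\sum_m\theta_mc_m$ of $k+1$ points. Thus $H+\frac12|\cdot|^2$ is the convex envelope of $h+\frac12|\cdot|^2$, and replacing $h$ by $H$ does not change $W$. The function $U$ is a Lasry–Lions regularization of $h$ [13].

If $\hat t$ attains $U(t)$, then $\hat t$ minimizes $H+\frac12|\cdot-v(t)|^2$ for $v(t)=2t-\hat t$. Together with $\frac12|\hat t-v|^2\le|\hat t-t|^2+|t-v|^2$, this gives

$$U(t)=\max_v\{W(v)-|t-v|^2\},\qquad W(v(t))\ge\inf h+2|t-v(t)|^2, \tag{8}$$

with the maximum attained at $v(t)$. Consequently, $U+|\cdot|^2$ is convex and $U-|\cdot|^2$ is concave, so $\nabla U$ is $2$-Lipschitz. All three envelopes are monotone in $h$.

**The landscape.** The adversary records its commitments as functions called *floors*. The initial floor is $\beta_0(c)=|c|^2-4R^2$. Let $\beta_i$ be the maximum of all floors that exist before query $i$, and set

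$$h_i(c)=\inf_\pi\ \max\Big\{\ell-u_i,\ \max_{0\le s\le\ell}\big(s+\beta_i(\pi(s))\big)\Big\}. \tag{9}$$

The infimum is over unit-speed polygonal paths $\pi:[0,\ell]\to\mathbb R^k$ from $c$ to $\gamma(u_i)$. In words, $h_i(c)$ is the lowest height from which one can walk to the sink, losing height at unit rate, without going below a floor or below $-u_i$.

Clearly $h_i\ge\max\{\beta_i,-u_i\}$. Prepending short segments shows that $h_i$ is locally Lipschitz. If $\pi$ is $\epsilon$-optimal in (9), its tails give

$$h_i(\pi(s))\le h_i(c)+\epsilon-s. \tag{10}$$

We denote the envelopes of $h_i$ by $H_i$, $U_i$ and $W_i$.

**The cuts.** Let $a_j=4^j$ for $4\le j\le j^*$, where $10D\le a_{j^*}<40D$. A *cell of level $j$* is a closed dyadic cube of side $2^j$ that meets $\mathbb B(0,5R)$. Set $M_4=1$, $\sigma_4=0$, and

$$M_j=\Big\lfloor\frac R{2^j\log R}\Big\rfloor,\qquad\sigma_j^2=\frac{a_j}{4\bar rM_j}\qquad(j\ge5).$$

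For large $R$, these satisfy $M_j\ge\bar r$ when $j\ge5$. Each cell $C$ of level $j$ owns $M_j$ *cuts*, initially *closed*. During query $i$, its $m$-th cut, if closed, is the function

$$U_i(t)+a_j(2-m/M_j)-9\operatorname{dist}(t,C)^2. \tag{11}$$

The cuts of a cell are *opened* in order. Opening a cut during query $i$ freezes the index $i$ in (11) and adds the term $\sigma_j\langle e,z\rangle$. As in [17], $e$ is a new unit vector, orthogonal to all earlier ones and to the $z$-components of all points that have occurred so far. Every cut becomes convex after adding $10|t|^2$.

When the first cut of $C$ is opened, we create the floor

$$c\mapsto W_i(v)-a_j-\tfrac12|c-v|^2, \tag{12}$$

where $v$ is the maximizer in (8) for $U_i$ at the center $t_C$ of $C$. This floor lies below $h_i$. Every later $h_{i'}$ lies above it, so (8) gives

$$U_{i'}(t_C)\ge U_i(t_C)-a_j\qquad(i'\ge i). \tag{13}$$

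**Answering a query.** The *working function* is the maximum of all cuts, open or closed. For $j=j^*,j^*-1,\dots,4$, proceed as follows.

1. Answer the query tentatively, with the working function in place of $G$. Let $y_j$ be the $t$-component of the resulting point.
2. Open the next closed cut, if there is one, in every cell of level $j$ within distance $3\cdot2^j$ of $y_j$.
3. Stop if each of these cells had a closed cut to open.

The actual answer is then computed from the updated working function. After $N$ queries, we set $U=U_{N+1}$ and let $G$ be the maximum of $U$ and all open cuts.

### 4.3 Analysis of the Oracle

We first show that every floor below the top level has been paid for by nearby queries.

**Lemma 2** *During query $i$, each newly opened cut of level $j$ has $\sigma_j\langle e,z_i\rangle\ge-a_j/(4M_j)$, and $|y_j-t_i|\le2^j$ at each visited level. If a floor is created for a cell $C$ of level $j<j^*$, then at least $M_{j+1}$ of the points $t_1,\dots,t_{i-1}$ lie within $C_k2^j$ of $t_C$, where $C_k$ depends only on $k$.*

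*Proof* The first two claims are trivial if the query specifies a point. For a query (7), suppose $\langle e,z_i\rangle<-\bar r\sigma_j$. Increasing this coordinate slightly preserves feasibility. It raises the working function at rate at most $\sigma_j$, and it lowers the last term of (7) at a greater rate because $e\perp z^\circ$. This contradicts optimality and proves the first claim.

Now compare the objective (7) used for $y_j$ with the one used for the actual answer. Both are $1/\bar r$-strongly convex, and they agree at the tentative point. At $x_i$, the former exceeds the latter by at most $\bar r\sigma_j^2$, since $\sigma_j$ increases with $j$. Adding the two strong convexity inequalities gives $|y_j-t_i|^2\le\bar r^2\sigma_j^2\le a_j$.

Finally, level $j<j^*$ is visited only if some cell of level $j+1$ near $y_{j+1}$ had already been exhausted. Its cuts were opened during $M_{j+1}$ distinct earlier queries, whose answers lie within $4\cdot2^{j+1}$ of that cell. The triangle inequality completes the proof. □

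The next lemma is the central step. It shows that no floor ever obstructs the sink.

**Lemma 3** *For a suitable $A=A(k)$ and large $R$, we have $h_1\ge h_2\ge\dots\ge h_{N+1}$.*

*Proof* We prove the following statement by induction on $i$.

$(\mathrm I_i)$: Let $u\in[u_i,u_{N+1}]$ and $\alpha=\max\{u-u_i,25\}$. Every floor created during query $i$ is at most $-u$ on $\mathbb B(\gamma(u),5\sqrt\alpha)$.

The initial floor needs no attention, since $D=o(R^2)$ gives $\beta_0\le-D$ on $\mathbb B(0,R+10\sqrt D)$.

First, $(\mathrm I_1),\dots,(\mathrm I_i)$ imply $h_{i+1}\le h_i$. Take an $\epsilon$-optimal path for $h_i(c)$ and append $\gamma|_{[u_i,u_{i+1}]}$. On the original part, the new floors lie below $h_i$, so (10) controls them. On the appended part, $\beta_{i+1}(\gamma(u))\le-u$. The extended path thus has value at most $h_i(c)+\epsilon$.

Now assume $(\mathrm I_1),\dots,(\mathrm I_{i-1})$ and fix $u$. Let $i'\le i$ be the smallest index with $u-u_{i'}\le4\alpha$, and write $\mathbb B'=\mathbb B(\gamma(u),10\sqrt\alpha)$. By induction, $\beta_{i'}\le-u_{i'}$ both on $\mathbb B'$ and on $\gamma([u_{i'},u])$. From any point of $\mathbb B'$, walk straight to $\gamma(u)$ and then backward along $\gamma$ to $\gamma(u_{i'})$. This path has length at most $10\sqrt\alpha+4\alpha\le6\alpha$. Hence

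$$h_i\le h_{i'}\le6\alpha-u_{i'}\le10\alpha-u\qquad\text{on }\mathbb B'. \tag{14}$$

Consider a floor (12) created during query $i$, and let $c\in\mathbb B(\gamma(u),5\sqrt\alpha)$.

*Case $a_j\ge10\alpha$:* The floor at $c$ is at most $h_i(c)-a_j\le-u$.

*Case $a_j<10\alpha$:* Here $j<j^*$, and $a_j\ge256$ forces $\alpha=u-u_i$. We claim that $v\notin\mathbb B'$. Otherwise, (8) and (14) give

$$-u+2|t_C-v|^2\le W_i(v)\le h_i(v)\le10\alpha-u,$$

so that $|t_C-\gamma(u)|\le13\sqrt\alpha$. By Lemma 2, at least $M_{j+1}$ earlier answers then lie within $A\sqrt\alpha$ of $\gamma(u)$, where $A=13+\sqrt{10}\,C_k$. This contradicts (4), because

$$M_{j+1}\ge\frac R{4\sqrt{10\alpha}\,\log R}\ge\frac S{\sqrt\alpha}.$$

Since $v\notin\mathbb B'$, the segment $[c,v]$ contains a point $c'\in\mathbb B'$ with $|c'-c|=5\sqrt\alpha$. Testing $W_i(v)$ with $c'$ yields

$$W_i(v)\le10\alpha-u+\tfrac12(|c-v|-5\sqrt\alpha)^2\le10\alpha-u+\tfrac12|c-v|^2-\tfrac{25}2\alpha.$$

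The floor at $c$ is again at most $-u$. □

**Lemma 4** *All answers are correct for the final function $G$. Moreover, for $|t|\le5R$,*

$$U(t)\le\min_{\|z\|\le R}G(t,z)\le U(t)+256(2k+4). \tag{15}$$

*Proof* We claim that, at the end of query $i$, the largest open cut at $x_i$ strictly exceeds $U_i(t_i)$ and every closed cut. Let $j_0$ be the last level visited, and take a cell of that level containing $t_i$.

If $j_0=4$, the cut of this cell is open, and its value is at least $U_i(t_i)+256$ by Lemma 3. If $j_0>4$, the cell has a newly opened cut, whose value is at least $U_i(t_i)+\frac34a_{j_0}$ by Lemma 2. Closed cuts of lower levels are at most $U_i(t_i)+\frac12a_{j_0}$.

Next consider a closed cut of a visited level $j$. If its cell is within $3\cdot2^j$ of $y_j$, it lies below the cut just opened in that cell. Indeed, their offsets differ by at least $a_j/M_j$, while the linear term loses at most $a_j/(4M_j)$. Otherwise, the cell is at distance at least $2^{j+1}$ from $t_i$, and the cut lies below $U_i(t_i)$. This proves the claim.

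Near $x_i$, the working function therefore equals the maximum $G_i$ of the cuts open at that time. By convexity, the answer is correct for $G_i$. A cut opened later has $e\perp z_i$, so by Lemma 3 its value at $x_i$ is at most its closed value during query $i$. Also $U\le U_i$. Hence $G\ge G_i$ with equality at $x_i$, and the answer is correct for $G$.

The lower bound in (15) is immediate. For the upper bound, let the first cut of a cell $C$ of level $j$ be opened during query $i$. The function $U_i-U$ is nonnegative and has a $4$-Lipschitz gradient. By (13), it is at most $a_j$ at $t_C$, so its gradient there has norm at most $\sqrt{8a_j}$. It follows that

$$U_i(t)-U(t)\le2a_j+4|t-t_C|^2\le(2k+2)a_j+8\operatorname{dist}(t,C)^2.$$

By Lemma 3, every open cut of $C$ is then at most

$$U(t)+(2k+4)a_j-\operatorname{dist}(t,C)^2+\sigma_j\langle e,z\rangle.$$

For fixed $t$, only $O(1)$ cells per level satisfy $\operatorname{dist}(t,C)^2\le(2k+4)a_j$. Set $z=-(2k+4)\sum(a_j/\sigma_j)e$, summing over the open cuts of these cells with $j\ge5$. Every open cut of level $j\ge5$ is then at most $U(t)$, and those of level $4$ satisfy the bound in (15). Finally,

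$$\|z\|^2=O\Big(\bar r\sum_jM_j^2a_j\Big)=O(\bar rR^2/\log R)\le R^2.\qquad\square$$

The last lemma shows that $U$ has no approximate local minimizer away from the sink.

**Lemma 5** *For every $g\ge1$, there is $\delta_0=\delta_0(k,g)$ such that the following holds for large $R$. If $|t|\le5R$ and $|t-\gamma(u_{N+1})|\ge\sqrt R$, then some $t'\in\mathbb B(0,5R)$ satisfies $|t'-t|\le\delta_0$ and $U(t')\le U(t)-g$.*

*Proof* Write $h=h_{N+1}$ and $H=H_{N+1}$. Straight paths to the origin give $\beta_0\le h\le h_1\le\max\{|\cdot|,\beta_0\}$. Therefore $U(t)=\frac12|t|^2-4R^2$ for $|t|\ge4.5R$, and a unit step inward settles the case $|t|\ge4.8R$. In the remaining case, any step of bounded length stays in $\mathbb B(0,5R)$.

If $|\nabla U(t)|\ge g+1$, take a unit step against the gradient. Otherwise, the point $\hat t$ attaining $U(t)$ is within $(g+1)/2$ of $t$. Since

$$U(t+s)-U(t)\le H(\hat t+s)-H(\hat t),$$

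it suffices to lower $H$ by $g$ with a bounded step from $\hat t$.

An optimal convex combination for $H(\hat t)$ contains a point $c$ of weight at least $1/(k+1)$. Set $s=c-\hat t$. Shifting weight toward or away from $c$ gives, for $\vartheta\in[-1/k,1]$,

$$H(\hat t+\vartheta s)\le H(\hat t)+\vartheta\big(h(c)-H(\hat t)\big)+\tfrac12\vartheta(1-\vartheta)|s|^2.$$

If $|s|\ge k\sqrt{2g}$, one of $\vartheta=\pm\sqrt{2g}/|s|$ gives the decrease. If $|s|<k\sqrt{2g}$ and $h(c)\ge H(\hat t)+kg$, take $\vartheta=-1/k$.

Otherwise, follow a $1$-optimal path in (9) from $c$ for length $(k+1)g+1$. This is possible because the sink is far from $c$. By (10), we arrive at a point where $H\le h\le H(\hat t)-g$. □

*Proof of Theorem 3* Let $g=256(2k+4)+2$, take $\delta_0\ge1$ from Lemma 5, and set $\nu_k=40\delta_0^2$. By Lemmas 1, 4 and 5, the last answer $x_N$ has a competitor $(t',z')\in\mathcal D$ with

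$$|t'-t_N|\le\delta_0\qquad\text{and}\qquad G(t',z')\le G(x_N)-2. \tag{16}$$

Suppose an algorithm makes fewer than $N$ calls. We pad them with dummy queries and treat its output as call $N$.

For class 1, take $f=-10|t|^2$, $\phi=\varphi$, $L=20$, $\Delta=6R$ and $\bar r=\max\{1,\kappa\}$. Then $F=G+\iota_{\mathcal D}$. Each call is a query or an uninformative evaluation outside $\mathcal D$. The output is either infeasible or equal to $x_N$, and (16) shows that it is not a $1$-local solution.

For class 2, take $\phi=0$, $L=40$, $\Delta=9R$, $\bar r=1$ and

$$f(x)=\min_{y\in\mathcal D}\{G(y)+20\|y-x\|^2\}.$$

For $x=(\bar t,\bar z)$, completing the square gives

$$f(x)+20|\bar t|^2=\min_{t,z}\{\varphi(t,z)+10|t-2\bar t|^2+20\|z-\bar z\|^2\}.$$

The right side is convex in $x$, while $f-20\|\cdot\|^2$ is concave. Thus Assumption 1 holds. One query of the form (7) determines $f(x)$ and $\nabla f(x)$.

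Let $x$ be the output, so that the minimizer above is $x_N$. If $|\bar t|\le7R$, then $(\bar t+t'-t_N,z')$ is feasible and lowers $f$ by at least $2$, by (16). If $|\bar t|>7R$, moving $\bar t$ one unit toward $t_N$ preserves feasibility and lowers $f$ by at least $20(4R-1)$. In neither case is $x$ a $1$-local solution.

In both classes, $K$ is a constant multiple of $R^2$, so $N\asymp K^{p_k-\tau/2}$. Rescaling gives arbitrary $L$, $\Delta$ and $\eta$. □

## 5 Conclusion

We have determined the deterministic complexity exponent for local solutions of (1) when the nonconvexity lies in a known subspace of fixed dimension and $\nu$ is large enough. Two directions of negative curvature cost only logarithmic factors, a third raises the exponent from $1/2$ to $3/4$, and the exponent approaches the value $3/2$ of plain local descent as $k$ grows.

Several questions remain open. Our constants grow at least exponentially in $k$. The lower bound does not cover randomized algorithms, nor quadratic models with arbitrarily long proximal steps, and it does not exclude faster solvers for quadratic models with a particular $\phi$ such as the $L^1$ norm. Finally, we do not know whether the residual bound in Theorem 2 is sharp for $k\ge2$.

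## References

1. Baraldi, R.J., Kouri, D.P.: A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. Mathematical Programming **201** (2022)
2. Baraldi, R.J., Kouri, D.P.: Efficient proximal subproblem solvers for a nonsmooth trust-region method. Manuscript
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences **2**, 183–202 (2009)
4. Bollobás, B., Leader, I.: The angel and the devil in three dimensions. Journal of Combinatorial Theory, Series A **113**, 176–184 (2006)
5. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Transactions of the AMS **303**, 517–527 (1987)
6. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Conference on Learning Theory (2020)
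7. Carmon, Y., Duchi, J.C.: First-order methods for nonconvex quadratic minimization. SIAM Review **62**, 395–436 (2020)
8. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming **184**, 71–120 (2020)
9. Curtis, F.E., Robinson, D.P., Royer, C.W., Wright, S.J.: Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. SIAM Journal on Optimization **31**, 518–544 (2021)
10. Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness. SIAM Review **53**, 217–288 (2011)
11. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Conference on Learning Theory (2023)
12. Kutz, M.: Conway's angel in three dimensions. Theoretical Computer Science **349**, 443–451 (2005)
13. Lasry, J.M., Lions, P.L.: A remark on regularization in Hilbert spaces. Israel Journal of Mathematics **55**, 257–266 (1986)
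14. Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Applied Mathematics **23**, 157–178 (1989)
15. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM Journal on Scientific and Statistical Computing **4**, 553–572 (1983)
16. Nemirovsky, A.S.: Information-based complexity of linear operator equations. Journal of Complexity **8**, 153–175 (1992)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
18. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. Journal of Global Optimization **1**, 15–22 (1991)
19. Sun, Y., Bao, C.: Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190
20. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Mathematical Programming **57**, 279–311 (1992)
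21. Vavasis, S.A.: Black-box complexity of local minimization. SIAM Journal on Optimization **3**, 60–80 (1993)
22. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959
23. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880
24. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206
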